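# A periodic orbit for the iterative calibration of a densely observed oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Estep calibrate a parameter distribution by applying the iterative proportional fitting procedure (IPFP) to $t$ pushforward constraints. We show that their conclusions on convergence and on the integrability of the weights cannot be made uniform in $t$. The example is a harmonic oscillator whose position is uniformly distributed at every time, with $t$ equally spaced constraints over half a period, fitted exactly and in chronological order. For every positive analytic reference density, cycle $n$ stays within $O(n/t)$ of an explicit orbit that repeats every two cycles and keeps a constant divergence from the true distribution. Unless the first projection already gives the true distribution, the number of cycles needed to meet a fixed small tolerance has exact order $t$. For a generic positive continuous reference density, including some arbitrarily close to the truth, no moment of order $p>1$ of the importance weights is bounded in $t$. The stall does not follow from the linear theory. When the parameter is uniform on a circle, the linearized procedure stalls, but IPFP from a positive Lipschitz density has error $O(1/n+1/t)$.

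## 1 Introduction

The iterative proportional fitting procedure (IPFP) goes back to the adjustment of contingency tables [6]. It is known in optimal transport as Sinkhorn's algorithm, and in tomography as the multiplicative algebraic reconstruction technique [8]. Starting from a reference distribution $P_0$, it takes information projections (I-projections) onto sets $\mathcal C_1,\dots,\mathcal C_t$ in turn, with the aim of reaching
$$P^*=\underset{P\in\bigcap_j\mathcal C_j}{\arg\min}\ \mathrm{D_{KL}}(P\Vert P_0).\tag{1.1}$$
Csiszár [3] proved convergence for linear constraints on finite spaces, and Rüschendorf [17] treated two continuous marginals under regularity conditions.

**IPFP with many observation times.** In the calibration problem of Shi and Estep [19], each set $\mathcal C_j$ prescribes the distribution of one output of a computer model, such as its value at the $j$-th observation time. For fixed $t$, and under conditions on the reweighting factors, they prove that the total weights are uniformly integrable and that the iterates converge [19, Lemma 2.6, Theorem 2.2]. They propose to obtain accuracy from many low-dimensional outputs. They also ask how the arrangement of the outputs affects convergence, and whether the procedure can construct stochastic processes. For these purposes one needs to know what happens as $t$ grows.

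We determine this for the model and true parameter distribution
$$Q_\theta(x,y)=x\cos\theta+y\sin\theta,\qquad dP_\Lambda=\frac{dx\,dy}{2\pi\sqrt{1-x^2-y^2}},\tag{1.2}$$
on the closed unit disc $\Lambda$. Here $Q_\theta$ is the position at time $\theta$ of an oscillator with initial position $x$ and velocity $y$. At every time, the data distribution $P_{\mathcal D}$ is uniform on $[-1,1]$. The constraints are
$$\mathcal C_j=\{P\in\mathcal P(\Lambda):(Q_{\theta_j})_\sharp P=P_{\mathcal D}\},\qquad 0=\theta_1<\dots<\theta_t<\pi.\tag{1.3}$$
The data are consistent and free of noise, and the family of all times identifies $P_\Lambda$.

**Related work on the order of constraints.** Kaczmarz's method is the linear analogue of IPFP. In tomography it is known to be slow when neighboring directions are used consecutively; see Hamaker and Solmon [9] and Natterer [13, Chapter V]. Sun and Ye [21] proved a worst-case gap of order $t^2$ between cyclic and randomized linear projections.

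Some of this transfers directly. With standard normal data and a shifted standard normal reference, IPFP moves the mean by Kaczmarz steps. For the model (1.2) with equally spaced times, a cycle then contracts the mean by only $\cos^t(\pi/t)$. Thus the existence of one slow instance is not new. Our contribution is to identify the nonlinear iteration for every positive analytic reference, with no smallness condition. Its weights behave in a way that is impossible for the linearized iteration. Subsection 4.2 shows that linearization can also predict a stall that does not occur.

**Related convergence results.** Jiang et al. [10] prove convergence for a fixed family of pushforward constraints, under an entropy-consistency condition in the revised version of their paper. Carlier [2] proves linear convergence for bounded costs on product spaces, with constants that depend on the number of marginals. The continuum limits of Berman [1] and Deb et al. [5] keep two marginals and send the regularization to zero. We are not aware of an earlier identification of the limit of nonlinear IPFP as the constraints become dense in time.

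**Relation to the Markov–Krein transform.** We describe a density on each level set of $Q_\theta$ by the argument of a holomorphic function $F$ with positive real part. This is the circle version of the Markov–Krein correspondence [11]. In the limit, one cycle replaces $F$ by $1/F$. That involution is the passage to the measure of the second kind in the theory of orthogonal polynomials, where it is known to preserve the Szegő integral [20]. Lemma 2.2, which links different times, is a spherical analogue of the Gelfand–Graev relation between backprojection and the Hilbert transform [7]. The error analysis borrows shrinking analytic norms from the abstract Cauchy–Kovalevskaya theorem [15], and a relative entropy comparison from conservation laws [4].

**Summary.** All results concern the exact iteration, without sampling or histograms. For equally spaced times they are as follows.

- For the problem (1.2)–(1.3) and every positive analytic reference density, cycle $n$ is within $O(n/t)$ in total variation of an explicit periodic orbit (Theorem 2.1). Unless the first projection gives $P_\Lambda$, the stopping rule of [19] with a fixed small tolerance requires $\Theta(t)$ cycles (Theorem 3.1).
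- For the same problem and a dense $G_\delta$ set of positive continuous reference densities, the weights in the first cycle are unbounded in $L^p$ as $t\to\infty$, for every $p>1$ (Theorem 3.2). For a bounded family of quadratic densities, one cycle moves half of the mass arbitrarily close to a line segment (Proposition 4.1).
- The lower bound does not extend to all true distributions. If the parameter is uniform on the unit circle, then IPFP from any positive Lipschitz density has error $O(1/n+1/t)$ (Proposition 4.2).

Subsection 1.1 fixes notation. Section 2 constructs the orbit and states the approximation theorem. Section 3 draws the consequences for the algorithm, Section 4 gives two examples, and Section 5 lists open questions. The longer proofs are collected in Section 6.

### 1.1 Preliminary

Put $\theta_{t+1}=\pi$ and call $\tau=\max_j(\theta_{j+1}-\theta_j)$ the *mesh*. The times are *equally spaced* if $\theta_j=(j-1)\pi/t$. As in [19], $P_{n,j}$ is the iterate after projection $j$ of cycle $n$, with $P_{1,0}=P_0$ and $P_{n+1,0}=P_{n,t}$. The total weight is $W_{n,j}=dP_{n,j}/dP_0$. Since $Q_{\theta+\pi}=-Q_\theta$, we may regard $P_{n,j}$, for $1\le j\le t$, as the result of a projection at time
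$$\theta_{n,j}=(n-1)\pi+\theta_j .$$
The norm $\Vert\cdot\Vert_{TV}$ is the $L^1$ norm of the density. If $\bar P\in\bigcap_j\mathcal C_j$ and $\mathrm{D_{KL}}(\bar P\Vert P_0)<\infty$, the Pythagorean law [19, Lemma 2.4] gives
$$\mathrm{D_{KL}}(\bar P\Vert P_{n,j-1})-\mathrm{D_{KL}}(\bar P\Vert P_{n,j})=\mathrm{D_{KL}}(P_{n,j}\Vert P_{n,j-1}).\tag{1.4}$$

The measure $P_\Lambda$ is the law of $(x,y)$ for a uniform point $(x,y,z)$ of the unit sphere. The words *even* and *odd* refer to the reflection $z\mapsto-z$, and we identify functions on $\Lambda$ with even functions on the sphere. Densities, unmarked integrals and $L^p$ norms are taken with respect to the uniform probability measure.

The level sets of $Q_\theta$ on the sphere are circles around the axis $e_\theta=(\cos\theta,\sin\theta,0)$. We parametrize them by the angle $\varphi_\theta$ defined by
$$-x\sin\theta+y\cos\theta+iz=\sqrt{1-Q_\theta^2}\;e^{i\varphi_\theta}.$$
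By Archimedes' theorem, $Q_\theta$ and $\varphi_\theta$ are independent and uniform. Let $E_\theta$ be the average over $\varphi_\theta$. Let $H_\theta$ be the conjugate function operator on each circle, which multiplies the frequency $e^{im\varphi_\theta}$ by $-i\operatorname{sgn}m$. Then $E_\theta$ annihilates odd functions, $H_\theta$ reverses parity, $E_\theta H_\theta=H_\theta E_\theta=0$, and $H_{\theta+\pi}=-H_\theta$. The I-projection at time $\theta$ acts on positive densities by
$$u\longmapsto u/E_\theta u.\tag{1.5}$$

Let $\mathcal Y_l$ be the space of complex spherical harmonics of degree $l$, and let $g^{(l)}$ be the component of $g$ in $\mathcal Y_l$. We use the following standard facts.

- For $g\in\mathcal Y_l$ we have $\Vert g\Vert_\infty\le\sqrt{2l+1}\,\Vert g\Vert_2$.
- The rotation generator $Z=x\partial_y-y\partial_x$ preserves $\mathcal Y_l$ and has $L^2$ norm $l$ on it.
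- The functions of $Q_\theta$ in $\mathcal Y_l$ are the multiples of $L_l(Q_\theta)$. Here $L_l$ is the Legendre polynomial with $L_l(1)=1$, and $\Vert L_l(Q_\theta)\Vert_2=(2l+1)^{-1/2}$.
- A function $g$ is real analytic on the sphere if and only if $\Vert g^{(l)}\Vert_2$ decays exponentially [18].

The operators $E_\theta$ and $H_\theta$ are $L^2$ contractions of each $\mathcal Y_l$, so they preserve analyticity.

## 2 The limiting orbit of IPFP

This section describes the iterates for references of the following kind.

**Assumption 2.1.** We have $dP_0=f\,dP_\Lambda$, where $f$ is positive and real analytic on a neighborhood of $\Lambda$.

We first parametrize the densities that satisfy a single constraint. For a real odd function $\xi$, called a *phase*, put
$$U_\theta(\xi)=e^{-H_\theta\xi}\cos\xi.\tag{2.1}$$

**Lemma 2.1.**

1. If $\xi$ is an analytic phase and $u=U_\theta(\xi)$, then $E_\theta u=1$ and $u+iH_\theta u=e^{-H_\theta\xi+i\xi}$.
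2. If $u$ is positive, even and analytic, then $\xi=\arctan(H_\theta u/u)$ is an analytic phase, $\Vert\xi\Vert_\infty<\pi/2$, and $u/E_\theta u=U_\theta(\xi)$.

*Proof.* Identify a level circle with the boundary of the complex unit disc, and drop the subscript $\theta$. For smooth real $g$, the function $g+iHg$ extends holomorphically to the disc, with value $Eg$ at the center. Every holomorphic function that is smooth up to the boundary and real at the center has this form.

In the first statement $E\xi=0$. Hence $\exp(i(\xi+iH\xi))$ is holomorphic, equals $1$ at the center, and has real part $u$ on the boundary. This proves both identities.

In the second statement, $F=(u+iHu)/Eu$ has positive real part and equals $1$ at the center. Hence $-i\log F$ is holomorphic and vanishes there. Its boundary values are $\xi-i\ln|F|$, so $\ln|F|=-H\xi$. Therefore $\operatorname{Re}F=e^{-H\xi}\cos\xi$. ∎

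Next we let the time vary. Write $B_\theta=\partial_\theta H_\theta$. The following lemma is proved in Subsection 6.1.

**Lemma 2.2.** For analytic $g$,
$$B_\theta g=\begin{cases}H_\theta ZE_\theta g,& g\text{ even},\\ -E_\theta ZH_\theta g,& g\text{ odd}.\end{cases}\tag{2.2}$$
If $g\in\mathcal Y_l$ is odd, then $B_\theta g=\partial_zg(e_\theta)\,L_l(Q_\theta)$.

Define the phase of the reference, its orbit, and two constants by
$$\psi=\arctan\frac{H_0f}{f},\qquad d\hat P_\theta=U_\theta(\psi)\,dP_\Lambda,\tag{2.3}$$
$$D_0=\mathrm{D_{KL}}(P_\Lambda\Vert P_0),\qquad D_1=-\int\ln\cos\psi .$$

**Proposition 2.1.** Under Assumption 2.1, $\hat P_0=P_{1,1}$, and the following hold.

1. $(Q_\theta)_\sharp\hat P_\theta=P_{\mathcal D}$, and $\partial_\theta\ln U_\theta(\psi)$ is a function of $Q_\theta$ alone.
2. $\mathrm{D_{KL}}(P_\Lambda\Vert\hat P_\theta)=D_1$ for every $\theta$. Moreover, $D_1>0$ unless $f$ depends only on $x$.
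3. $\hat P_{\theta+2\pi}=\hat P_\theta$. With $F=(f+iH_0f)/E_0f$, the densities of $\hat P_0$ and $\hat P_\pi$ are $\operatorname{Re}F$ and $\operatorname{Re}(1/F)$.

*Proof.* Lemma 2.1 gives $\hat P_0=P_{1,1}$ and the pushforward identity. We have $\partial_\theta\ln U_\theta(\psi)=-B_\theta\psi$, which is a function of $Q_\theta$ by (2.2). The divergence is constant because $\int H_\theta\psi=0$. It vanishes only when $H_0f=0$, that is, when $f=E_0f$. The last statement follows from $H_{\theta+\pi}=-H_\theta$ and $F=e^{-H_0\psi+i\psi}$. ∎

The first statement says that $\hat P_\theta$ is a continuous-time version of (1.5). At each instant it is reweighted by a function of the current output, and it satisfies the current constraint.

To compare it with the discrete procedure, we need a stability estimate. Its constant depends on only one of the two densities being compared. The proof is in Subsection 6.2.

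**Lemma 2.3.** Let $P,\tilde P$ be probability measures with positive continuous densities $u,\tilde u$, and let $P',\tilde P'$ be their I-projections at time $\theta$. Let $R$ be a probability measure with $|\ln(dR/d\tilde P')|\le\epsilon\le1$. Then
$$\mathrm{D_{KL}}(R\Vert P')\le e^\epsilon\,\Vert 1/E_\theta\tilde u\Vert_\infty\,\mathrm{D_{KL}}(\tilde P\Vert P)+2\epsilon .$$

We can now state the main result. It does not require equal spacing.

**Theorem 2.1.** Consider the problem (1.2)–(1.3) under Assumption 2.1. There is a constant $C$, depending only on $f$, such that for every choice of observation times with mesh $\tau$, every $n\ge1$ and every $1\le j\le t$:

1. $\Vert P_{n,j}-\hat P_{\theta_{n,j}}\Vert_{TV}\le Cn\tau$.
2. $D_1-Cn\tau\le\mathrm{D_{KL}}(P_\Lambda\Vert P_{n,j})\le D_1$.

Lemma 2.3 allows errors to grow exponentially in $n$. A direct comparison with $\hat P_\theta$ would therefore cover only about $\ln(1/\tau)$ cycles. To reach order $1/\tau$ cycles, we write the projection as an exact update of the phase, and truncate that update at a degree of order $1/\tau$. The truncated phase moves by $O(\tau)$ per cycle and loses only $O(\tau)$ of its radius of analyticity. The truncation error is then $e^{-c/\tau}$, which absorbs the exponential growth. The details occupy Subsections 6.3–6.5.

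## 3 Consequences for the algorithm

Throughout this section the problem is (1.2)–(1.3), with equally spaced times.

### 3.1 The number of cycles

Algorithm 1 of [19] stops when the total change during a cycle is at most a tolerance $\epsilon$. For the exact iteration this change is
$$\eta_n=\sum_{j=1}^t\Vert P_{n,j}-P_{n,j-1}\Vert_{TV}.$$
Let $N(t,\epsilon)$ be the first $n$ with $\eta_n\le\epsilon$. To show that the delay is not caused by the stopping rule, we also consider the misfit
$$\operatorname{err}(P)=\max_{1\le k\le t}\Vert(Q_{\theta_k})_\sharp P-P_{\mathcal D}\Vert_{TV}.$$
The I-projection $P^*$ depends on $t$. It exists because $P_\Lambda$ is feasible and $D_0<\infty$ [3].

**Theorem 3.1.** Suppose that Assumption 2.1 holds and that $f$ is not a function of $x$ alone.

1. If $t\to\infty$ and $n/t\to0$, then $\mathrm{D_{KL}}(P^*\Vert P_{n,j})\to D_1>0$, uniformly in $1\le j\le t$.
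2. There are $c,\epsilon_0>0$, depending only on $f$, such that $\operatorname{err}(P_{n,j})>\epsilon_0$ whenever $n\le ct$ and $1\le j\le t$.
3. For $0<\epsilon\le\epsilon_0$,
$$ct<N(t,\epsilon)\le1+2D_0t/\epsilon^2 .$$

The proof is in Subsection 6.6. By the first statement, everything done after the first projection, over $o(t)$ cycles, removes a vanishing part of the remaining divergence.

**Remark 3.1.** The upper bound holds for every problem with a feasible measure of divergence $D_0$, and for every cyclic arrangement. Thus the chronological arrangement has the worst possible dependence on $t$, and the factor $Nt$ in the operation count of [19, Remark 3.1] has order $t^2$.

For comparison, suppose that each step uses the most violated constraint. While $\operatorname{err}>\epsilon$, (1.4) and Pinsker's inequality show that a step removes at least $\epsilon^2/2$ of divergence. So at most $2D_0/\epsilon^2$ projections are needed, whatever $t$ is. This is the usual greedy argument (compare [12]), and it does not count the cost of finding the constraint.

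### 3.2 The importance weights

Algorithm 1 of [19] represents $P_{n,j}$ by reweighting a fixed sample. For a sample from $P_0$, the usual measure of the effective fraction of the sample is $1/\int W_{n,j}^2\,dP_0$.

The linearization of (1.5) at $u=1$ is the orthogonal projection $v\mapsto v-E_\theta v$, which never increases the $L^2$ norm. One might therefore expect a reference close to $P_\Lambda$ to keep this fraction close to one. The next theorem shows that it can come arbitrarily close to zero.

Let $\mathcal X$ be the space of positive continuous probability densities on $\Lambda$, with the uniform metric. For even $t$, let $W^{(t)}=W_{1,t/2+1}$ be the weight at time $\pi/2$ in the first cycle.

**Theorem 3.2.** There is a dense $G_\delta$ subset of $\mathcal X$ such that, for every $f$ in it and $dP_0=f\,dP_\Lambda$,
$$\limsup_{t\to\infty,\ t\text{ even}}\ \int_\Lambda\big(W^{(t)}\big)^p\,dP_0=\infty\qquad\text{for every }p>1.$$

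The proof is in Subsection 6.7.

**Remark 3.2.** For every $\epsilon\in(0,1)$, the theorem provides one fixed reference with $|f-1|\le\epsilon$. It satisfies the mismatch condition [19, Assumption 2.6] with constant $\ln\frac{1+\epsilon}{1-\epsilon}$, for all $t$ at once. So an arbitrarily small mismatch does not give a bound, independent of $t$, on any moment of the weights of order greater than one.

## 4 Examples

### 4.1 Concentration on a segment

We keep the problem (1.2)–(1.3) with equally spaced times, and take
$$f_\delta(x,y)=\frac{y^2+\delta}{1/3+\delta},\qquad0<\delta\le1 .$$
These densities are at most $3$. Since $y$ is uniform under $P_\Lambda$, they satisfy $D_0\le2+\ln(4/3)$.

**Proposition 4.1.** Let $\nu$ be the uniform distribution on $[-1,1]\times\{0\}$. For the references $f_\delta$ and every fixed odd $n$,
$$\lim_{\delta\to0}\ \lim_{t\to\infty}P_{n,t}=\tfrac12P_\Lambda+\tfrac12\nu ,$$
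where the inner limit is in total variation and the outer limit is weak. For every fixed even $n$, the inner limit is $P_{1,1}$, whose density is at most $2$.

*Proof.* Write $y=\sqrt{1-x^2}\cos\varphi_0$. The function $F$ of Proposition 2.1 is
$$F=1+be^{2i\varphi_0},\qquad b=\frac{1-x^2}{1-x^2+2\delta}.$$
By Theorem 2.1, $P_{n,t}\to\hat P_{n\pi}$. For even $n$ this measure has density $\operatorname{Re}F\le2$. For odd $n$ it has density
$$\operatorname{Re}\frac1F=\frac12+\frac12\cdot\frac{1-b^2}{|1+be^{2i\varphi_0}|^2}.$$
For $|x|<1$ we have $b\to1$ as $\delta\to0$. The last fraction is a Poisson kernel. It has mean one on each circle and concentrates where $e^{2i\varphi_0}=-1$, that is, where $y=0$. Integrating over the uniform variable $x$ finishes the proof. ∎

Given $\epsilon\in(0,1)$, take $\delta$ small and then $t$ large. The strip $\{|y|<\epsilon\}$ has reference probability at most $3\epsilon$, but probability greater than $1/2$ after one cycle. Hence the uniform integrability in [19, Lemma 2.6] has no modulus that depends only on $D_0$ and $\Vert f\Vert_\infty$. The spurious mass appears exactly where the reference density is smallest.

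### 4.2 A parameter on the circle

Consecutive constraints differ by $O(1/t)$. This suggests that each projection removes only $O(t^{-2})$ of divergence, and that every smooth periodic model stalls. The following example shows that this reasoning is false.

Keep the model $Q_\theta$ and equally spaced times. Let the true distribution be the uniform distribution $P_\circ$ on the unit circle, and let the data distributions be its pushforwards.

**Proposition 4.2.** Let $dP_0=f\,dP_\circ$, where $f$ is positive and Lipschitz on the circle. There is a constant $C$, depending only on $f$, such that for all $t$, $n$ and $1\le j\le t$,
$$\Big\Vert\ln\frac{dP_{n,j}}{dP_\circ}\Big\Vert_\infty\le C\Big(\frac1n+\frac1t\Big).$$

The proof, in Subsection 6.8, identifies IPFP with a monotone difference scheme for the Burgers-type equation
$$\partial_\theta v+\partial_\beta\big[2\ln\cosh(v/2)\big]=0,$$
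and applies Oleinik's one-sided estimate [16]. The linearized scheme multiplies $\sin\beta$ by $\cos^t(\pi/t)=1-O(1/t)$ in each cycle, so it needs order $t$ cycles. Thus nonlinearity removes the stall on the circle, while by Theorem 2.1 it does not remove it on the disc.

## 5 Conclusions and future directions

For the oscillator (1.2) and a positive analytic reference, chronological IPFP approaches a periodic motion as the observation times become dense. This gives a sharp lower bound on the number of cycles and shows that the importance weights can degenerate during the first cycle. It also bears on the path-space question in [19]. Only one process of the form $\theta\mapsto Q_\theta(x,y)$ has the prescribed marginals at all times. Passing to continuous time before iterating does not produce it, unless the first projection already does.

Several questions remain open. Our formula uses the uniform data distribution, and we do not know whether the stall occurs for every smooth positive true density in the plane. We have not described the slow motion of the phase when $n$ is of order $t$, or the growth rate of the moments in Theorem 3.2. It would also be useful to know how coarse the histograms in Algorithm 1 of [19] must be to prevent the weights from concentrating.

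## 6 Proofs

### 6.1 Proof of Lemma 2.2

On $\mathcal Y_l$ we have $H_\theta=e^{-\theta Z}H_0e^{\theta Z}$. Hence $B_\theta=H_\theta Z-ZH_\theta$, which has $L^2$ norm at most $2l$. The expansion of an analytic function can therefore be differentiated term by term. It suffices to treat $g\in\mathcal Y_l$ and, by rotation, $\theta=0$. We drop the subscript.

In the coordinates $(x,\varphi)$,
$$Z=-\sqrt{1-x^2}\,\cos\varphi\,\partial_x-\frac{x\sin\varphi}{\sqrt{1-x^2}}\,\partial_\varphi .$$
Thus $Z$ sends frequency $m$ to frequencies $m\pm1$. In $B=HZ-ZH$, these two parts are multiplied by $-i(\operatorname{sgn}(m\pm1)-\operatorname{sgn}m)$. This factor vanishes unless exactly one of $m$ and $m\pm1$ is zero. Therefore
$$B=BE+EB=HZE-EZH .$$
If $g$ is odd, then $Eg=0$. If $g$ is even, then $ZHg$ is odd, so $EZHg=0$. This proves (2.2).

Let $g\in\mathcal Y_l$ be odd. Then $Bg$ is a function of $x$ in $\mathcal Y_l$, so $Bg=(Bg)(e_0)L_l(x)$. Averaging does not change the value at $e_0$, so $(Bg)(e_0)=-(ZHg)(e_0)$. There are polynomials $q_m$ such that
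$$g=\sum_{m\ge1}q_m(x)\operatorname{Im}(y+iz)^m,\qquad Hg=-\sum_{m\ge1}q_m(x)\operatorname{Re}(y+iz)^m .$$
At $e_0$ we have $Z=\partial_y$. Hence $-(ZHg)(e_0)=q_1(1)=\partial_zg(e_0)$. ∎

### 6.2 Proof of Lemma 2.3

Let $u',\tilde u'$ be the projected densities, and put $g=\ln(\tilde u'/u')$ and $h=E_\theta(\tilde u'g)$. On each circle, $h$ is the divergence between two probability densities, so $h\ge0$. The chain rule gives
$$\mathrm{D_{KL}}(\tilde P\Vert P)=\int h\,E_\theta\tilde u+\int E_\theta\tilde u\,\ln\frac{E_\theta\tilde u}{E_\theta u}\ \ge\ \int h\,E_\theta\tilde u .$$
Consequently
$$\mathrm{D_{KL}}(\tilde P'\Vert P')=\int h\le\Vert1/E_\theta\tilde u\Vert_\infty\,\mathrm{D_{KL}}(\tilde P\Vert P).$$

Since $-s\ln s\le1/e$, we have $\int g^-\,d\tilde P'\le1/e$. Therefore
$$\mathrm{D_{KL}}(R\Vert P')\le\epsilon+e^\epsilon\int g^+d\tilde P'-e^{-\epsilon}\int g^-d\tilde P'\le\epsilon+e^\epsilon\,\mathrm{D_{KL}}(\tilde P'\Vert P')+\frac{2\sinh\epsilon}{e}.$$
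The last term is at most $\epsilon$ when $\epsilon\le1$. ∎

### 6.3 A scale of Banach algebras

For $0\le m\le l$, let $p_{l,m}$ be the orthonormal polynomial of degree $l-m$ for the weight $(1-s^2)^m$ on $[-1,1]$. Put $a_{l,m}(s)=\sqrt2\,(1-s^2)^{m/2}p_{l,m}(s)$. For every $\alpha$, the functions
$$Y^\alpha_{l,m}=a_{l,|m|}(Q_\alpha)\,e^{im\varphi_\alpha},\qquad|m|\le l,$$
form an orthonormal basis of $\mathcal Y_l$.

The inequality of Nevai, Erdélyi and Magnus [14, Theorem 1] for orthonormal Jacobi polynomials, with both parameters equal to $m$, states that
$$(1-s^2)^{m+1/2}\,p_{l,m}(s)^2\le\frac{2e}{\pi}\big(2+\sqrt2\,m\big),\qquad-1\le s\le1 .$$
Hence, with an absolute constant $C$,
$$|a_{l,m}(\cos\beta)|\le C\,m^{1/2}|\sin\beta|^{-1/2},\qquad1\le m\le l.\tag{6.1}$$

Our norm uses the bases for all axes at once. For $r\ge0$ put
$$\omega_r(l,m)=32\,(1+|m|)(1+l)^3e^{r(1+l)}.$$
For $g\in\mathcal Y_l$ define
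$$\Vert g\Vert_{[r]}=\inf\Big\{\sum_k|c_k|\,\omega_r(l,m_k):\ g=\sum_kc_kY^{\alpha_k}_{l,m_k}\Big\},$$
where the sums are finite and the angles $\alpha_k$ are arbitrary. For general $g$ define
$$\Vert g\Vert_{[r]}=\sum_l\Vert g^{(l)}\Vert_{[r]},\qquad\Vert g\Vert_{[r]}^+=\sum_l(1+l)\Vert g^{(l)}\Vert_{[r]}.$$
On $\mathcal Y_l$ we have $\Vert g\Vert_{[r]}=e^{r(1+l)}\Vert g\Vert_{[0]}$ and
$$\omega_r(l,0)\Vert g\Vert_2\le\Vert g\Vert_{[r]}\le\sqrt{2l+1}\;\omega_r(l,l)\Vert g\Vert_2 .\tag{6.2}$$
It follows that $\Vert\cdot\Vert_{[r]}$ is a complete norm and that $\Vert g\Vert_\infty\le\Vert g\Vert_{[r]}$. A function is analytic exactly when its norm is finite for some $r>0$. Complex conjugation is an isometry.

**Lemma 6.1.** There is an absolute constant $C$ such that the following hold for every $r\ge0$.

1. $\Vert gh\Vert_{[r]}\le\Vert g\Vert_{[r]}\Vert h\Vert_{[r]}$ and $\Vert gh\Vert^+_{[r]}\le\Vert g\Vert^+_{[r]}\Vert h\Vert_{[r]}+\Vert g\Vert_{[r]}\Vert h\Vert^+_{[r]}$.
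2. $\Vert B_\theta g\Vert_{[r]}\le C\Vert g\Vert_{[r]}^+$.
3. If $g$ is odd and $I$ is an interval of length $\pi$, then
$$\int_I\Vert B_\theta g\Vert_{[r]}\,d\theta\le C\Vert g\Vert_{[r]},\qquad\sup_\theta\Vert H_\theta g\Vert_{[r]}\le C\Vert g\Vert_{[r]}.$$
Both bounds also hold with $\Vert\cdot\Vert^+_{[r]}$ on each side.

Thus $B_\theta$ costs one derivative at a fixed time, but on odd functions it costs none after integration over a cycle.

*Proof.* 1. Let $Y=Y^\alpha_{l,m}$ and $Y'=Y^{\alpha'}_{l',m'}$, with $l'\le l$. Then $\Vert YY'\Vert_2\le\Vert Y'\Vert_\infty\le\sqrt{2l'+1}$.

Since $Y'$ is a polynomial of degree $l'$, the expansion of $YY'$ in the functions $Y^\alpha_{l'',m''}$ involves only $|l''-l|\le l'$ and $|m''-m|\le l'$. There are at most $(2l'+1)^2$ such terms. By the Cauchy–Schwarz inequality, their absolute coefficients sum to at most $(2l'+1)^{3/2}$. For each term,
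$$\omega_r(l'',m'')\le8(1+l')e^{r(1+l')}\omega_r(l,m).$$
Since $8(1+l')(2l'+1)^{3/2}\le32(1+l')^3$, we obtain $\Vert YY'\Vert_{[r]}\le\omega_r(l,m)\,\omega_r(l',m')$. Bilinearity gives the first inequality. The second follows because $1+l''\le(1+l)+(1+l')$.

2. Let $g\in\mathcal Y_l$. By Lemma 2.2, $B_\theta g$ is a combination of $Y^\theta_{l,0}$ and $Y^\theta_{l,\pm1}$. Its $L^2$ norm is at most $2l\Vert g\Vert_2$. Apply the lower bound in (6.2), and sum over $l$.

3. The operators preserve degrees, so it suffices to treat $g\in\mathcal Y_l$. This also covers the norm $\Vert\cdot\Vert^+_{[r]}$. Taking odd parts in a representation of $g$, we only need to bound both left sides by $C\omega_r(l,m)$ for
$$S=a_{l,m}(Q_\alpha)\sin m\varphi_\alpha,\qquad1\le m\le l .$$
Since $B_\theta S$ is a multiple of $Y^\theta_{l,0}$, we have $\Vert B_\theta S\Vert_{[r]}\le\omega_r(l,0)\Vert B_\theta S\Vert_2$.

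Put $\beta=\theta-\alpha$. At the point $e_\theta$ we have $Q_\alpha=\cos\beta$, $\varphi_\alpha\in\{0,\pi\}$ and $|\partial_z\varphi_\alpha|=1/|\sin\beta|$. Lemma 2.2 and (6.1) give
$$\Vert B_\theta S\Vert_2=\frac{m\,|a_{l,m}(\cos\beta)|}{\sqrt{2l+1}\,|\sin\beta|}\le\frac{Cm^{3/2}}{l^{1/2}|\sin\beta|^{3/2}}.$$
Use this bound where $|\sin\beta|>m/l$, and the bound $\Vert B_\theta S\Vert_2\le2l$ on the remaining set, whose length is at most $\pi m/l$. This gives
$$\int_I\Vert B_\theta S\Vert_2\,d\theta\le Cm^{3/2}l^{-1/2}(m/l)^{-1/2}+2\pi m\le C'm ,$$
which proves the integral estimate.

Finally, $H_\alpha S=-a_{l,m}(Q_\alpha)\cos m\varphi_\alpha$ has norm at most $\omega_r(l,m)$. By periodicity we may assume $|\theta-\alpha|\le\pi$. The identity $H_\theta S=H_\alpha S+\int_\alpha^\theta B_sS\,ds$ then gives the second estimate. ∎

### 6.4 The phase during one cycle

Let $\xi$ be a polynomial phase, and let $\theta<\theta'\le\theta+\tau$. Define
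$$X=i\,e^{H_\theta\xi-i\xi}\,(H_{\theta'}-H_\theta)U_\theta(\xi),\qquad\Delta=\operatorname{Im}\log(1+X).\tag{6.3}$$
We use $\Delta$ only when $\Vert X\Vert_{[r]}\le1/2$. The logarithm is then given by its power series, and $\Vert\Delta\Vert_{[r]}\le2\Vert X\Vert_{[r]}$. The reflection $z\mapsto-z$ sends $X$ to its complex conjugate, so $\Delta$ is odd.

**Lemma 6.2.** Let $0\le r\le1$ and $\Vert\xi\Vert_{[r]}\le M$.

1. With a constant $C_M$ depending only on $M$,
$$\Vert X\Vert_{[r]}\le C_M\,\tau\int_\theta^{\theta'}\Big(\Vert B_s\xi\Vert^+_{[r]}+\Vert\xi\Vert^+_{[r]}\Vert B_s\xi\Vert_{[r]}\Big)ds .$$
2. If $\Vert\xi\Vert_\infty<\pi/2$ and $\Vert X\Vert_{[r]}\le1/2$, then the I-projection of $U_\theta(\xi)$ at time $\theta'$ is $U_{\theta'}(\xi+\Delta)$.

*Proof.* 1. Write $U_s=U_s(\xi)$. This function is even and $E_sU_s=1$, so (2.2) gives $B_sU_s=0$. We also have $\partial_sU_s=-U_sB_s\xi$. Therefore
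$$(H_{\theta'}-H_\theta)U_\theta=\int_\theta^{\theta'}B_v(U_\theta-U_v)\,dv=\int_\theta^{\theta'}\!\!\int_\theta^vB_v\big(U_s\,B_s\xi\big)\,ds\,dv .\tag{6.4}$$
Lemma 6.1 and the exponential series give
$$\Vert e^{H_\theta\xi-i\xi}\Vert_{[r]}+\Vert U_s\Vert_{[r]}\le C_M,\qquad\Vert U_s\Vert^+_{[r]}\le C_M\big(1+\Vert\xi\Vert^+_{[r]}\big).$$
By parts 2 and 1 of that lemma, the last integrand in (6.4) has norm at most
$$C\Vert U_sB_s\xi\Vert^+_{[r]}\le C_M\Big(\Vert B_s\xi\Vert^+_{[r]}+\Vert\xi\Vert^+_{[r]}\Vert B_s\xi\Vert_{[r]}\Big),$$
after enlarging $C_M$. The integration in $v$ contributes a factor of at most $\tau$. Multiplying by the exponential in (6.3) proves the estimate.

2. The density $u=U_\theta(\xi)$ is positive. By Lemma 2.1(1),
$$u+iH_{\theta'}u=(u+iH_\theta u)(1+X).$$
Both $u+iH_{\theta'}u$ and $u+iH_\theta u$ lie in the right half-plane. Their principal arguments therefore differ by the principal argument of $1+X$. Hence $\arctan(H_{\theta'}u/u)=\xi+\Delta$, and Lemma 2.1(2) applies. ∎

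Let $T_Kg=\sum_{l\le K}g^{(l)}$. This operator is a contraction in all our norms, and it maps phases to phases. Given times $s_0<s_1<\cdots$ and a phase $\xi_0$ of degree at most $K$, consider the truncated recursion
$$\xi_{k+1}=\xi_k+T_K\Delta_k,\tag{6.5}$$
where $X_k$ and $\Delta_k$ are given by (6.3) with $(\xi,\theta,\theta')=(\xi_k,s_k,s_{k+1})$.

**Lemma 6.3.** For every $M\ge1$ there is $A\ge1$ with the following property. Suppose that $s_t=s_0+\pi$, that all gaps $s_{k+1}-s_k$ are at most $\tau$, and that
$$0\le r\le1,\qquad A\tau(1+K)\le1,\qquad\Vert\xi_0\Vert_{[r+A\tau]}\le M .$$
Then $\Vert X_k\Vert_{[r]}\le1/2$ for $k<t$, $\Vert\xi_k\Vert_{[r]}\le M$ for $k\le t$, and
$$\sum_{k<t}\Vert\Delta_k\Vert_{[r]}\le A\tau\Vert\xi_0\Vert^+_{[r]}\le M .\tag{6.6}$$

*Proof.* Put $G=\Vert\xi_0\Vert^+_{[r]}$. Since $1+A\tau(1+l)\le e^{A\tau(1+l)}$,
$$\Vert\xi_0\Vert_{[r]}+A\tau G\le\Vert\xi_0\Vert_{[r+A\tau]}\le M.\tag{6.7}$$
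We show by induction on $k\le t$ that the first $k$ steps are defined and that $\sum_{q<k}\Vert\Delta_q\Vert_{[r]}\le A\tau G$. This is trivial for $k=0$. Suppose it holds for some $k<t$. By (6.7) and $A\tau(1+K)\le1$,
$$\Vert\xi_0\Vert_{[r]}+\sum_{q<k}\Vert T_K\Delta_q\Vert_{[r]}\le M,\qquad\Vert\xi_0\Vert^+_{[r]}+\sum_{q<k}\Vert T_K\Delta_q\Vert^+_{[r]}\le2G.\tag{6.8}$$
In particular, $\Vert\xi_j\Vert_{[r]}\le M$ and $\Vert\xi_j\Vert^+_{[r]}\le2G$ for $j\le k$. For the same $j$,
$$\Vert B_s\xi_j\Vert_{[r]}\le\Vert B_s\xi_0\Vert_{[r]}+\sum_{q<k}\Vert B_sT_K\Delta_q\Vert_{[r]} .$$
The right side does not depend on $j$. By Lemma 6.1(3) and (6.8), its integral over $[s_0,s_0+\pi]$ is at most $CM$. The corresponding integral for $\Vert\cdot\Vert^+_{[r]}$ is at most $2CG$.

Summing Lemma 6.2(1) over the intervals $[s_j,s_{j+1}]$ now gives
$$\sum_{j\le k}\Vert X_j\Vert_{[r]}\le C_M\,\tau\,(2CG+2G\cdot CM)=C'_M\,\tau G ,$$
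where $C'_M$ does not depend on $A$. Choose $A=\max(1,2MC'_M)$. By (6.7), $\tau G\le M/A$, so the last sum is at most $1/2$. Hence $\Delta_k$ is defined, and
$$\sum_{j\le k}\Vert\Delta_j\Vert_{[r]}\le2C'_M\tau G\le A\tau G .$$
This completes the induction. The remaining assertions follow from (6.7). ∎

### 6.5 Proof of Theorem 2.1

The phase $\psi$ is analytic. Choose $r_0\in(0,1]$ and $M\ge1$ with $\Vert\psi\Vert_{[r_0]}\le M$, and let $A$ be given by Lemma 6.3.

Since total variation distances are at most $2$, it suffices to prove the first statement when $n\tau\le c_0$, for a small constant $c_0=c_0(f)$. We require $Ac_0\le r_0/2$, and we decrease $c_0$ finitely many times below. The constants $C$ and $C_1$ depend only on $f$, and not on $c_0$.

Enumerate the times and iterates by $s_k=\theta_{q,j}$ and $P^{(k)}=P_{q,j}$, where $k=(q-1)t+j-1$. Put $K=\lfloor1/(A\tau)\rfloor-1$ and $\kappa=r_0/(2A)$. Every degree $l>K$ satisfies $1+l>1/(A\tau)$, so
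$$\Vert g-T_Kg\Vert_{[0]}\le e^{-\kappa/\tau}\Vert g\Vert_{[r_0/2]}.\tag{6.9}$$

*Step 1: the truncated phase stays near $\psi$.* Run (6.5) from $\xi_0=T_K\psi$. In cycle $q=1,\dots,n$, apply Lemma 6.3 with $r=r_0-qA\tau\ge r_0/2$. The conclusion for each cycle supplies the hypothesis for the next. We obtain
$$\Vert\xi_k\Vert_{[r_0/2]}\le M\quad(k\le nt),\qquad\sum_{k<nt}\Vert\Delta_k\Vert_{[r_0/2]}\le nM.\tag{6.10}$$
In particular $\Vert\xi_k\Vert^+_{[0]}\le C$.

Since $A\tau\le r_0/2$, we may apply Lemma 6.3 again to each cycle, now with $r=0$. The recursion does not depend on $r$, so (6.6) gives $\sum_{k<nt}\Vert\Delta_k\Vert_{[0]}\le Cn\tau$. Combining this with (6.9) for $g=\psi$, we get
$$\max_{k\le nt}\Vert\xi_k-\psi\Vert_{[0]}+\max_{k<nt}\Vert\xi_k+\Delta_k-\psi\Vert_{[0]}\le Cn\tau.\tag{6.11}$$

Let $\gamma=\frac12(\frac\pi2-\Vert\psi\Vert_\infty)>0$. If $c_0$ is small, all the phases in (6.11) are bounded in absolute value by $\pi/2-\gamma$. For any two phases with this bound, (2.1) and Lemma 6.1(3) give
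$$\Vert\ln U_\theta(\xi)-\ln U_\theta(\xi')\Vert_\infty\le C\Vert\xi-\xi'\Vert_{[0]}.\tag{6.12}$$
Let $\tilde P_k$ be the probability measure with density $U_{s_k}(\xi_k)$. By (6.11) and (6.12),
$$\Vert\tilde P_k-\hat P_{s_k}\Vert_{TV}\le Cn\tau.\tag{6.13}$$

*Step 2: comparison with the exact iterates.* Put $d_k=\mathrm{D_{KL}}(\tilde P_k\Vert P^{(k)})$. Since $P^{(0)}=\hat P_0$, (6.9) and (6.12) give $d_0\le Ce^{-\kappa/\tau}$.

By Lemma 6.2(2), the projection of $\tilde P_k$ at time $s_{k+1}$ has density $U_{s_{k+1}}(\xi_k+\Delta_k)$. By (6.12), its logarithm differs from the log-density of $\tilde P_{k+1}$ by at most
$$\epsilon_k=C\Vert\Delta_k-T_K\Delta_k\Vert_{[0]}.$$
By (6.9) and (6.10),
$$\sum_{k<nt}\epsilon_k\le Cne^{-\kappa/\tau}\le Cc_0\tau^{-1}e^{-\kappa/\tau}\le1$$
when $c_0$ is small.

Lemma 6.1(2) gives $\Vert B_s\xi_k\Vert_\infty\le C$. Hence $U_{s_k}(\xi_k)\ge e^{-C(s_{k+1}-s_k)}U_{s_{k+1}}(\xi_k)$. Applying $E_{s_{k+1}}$ and Lemma 2.1(1), we find
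$$\Vert1/E_{s_{k+1}}U_{s_k}(\xi_k)\Vert_\infty\le e^{C(s_{k+1}-s_k)}.$$
The exact iterates have positive continuous densities, so Lemma 2.3 yields
$$d_{k+1}\le e^{C(s_{k+1}-s_k)+\epsilon_k}\,d_k+2\epsilon_k .$$
Since $s_{nt}=n\pi$, iteration gives $d_k\le Cn\,e^{C_1n-\kappa/\tau}$ for $k\le nt$. Decrease $c_0$ so that $C_1c_0\le\kappa/2$. Then
$$d_k\le C\tau^{-1}e^{-\kappa/(2\tau)}\le C\tau^2 .$$
Pinsker's inequality gives $\Vert\tilde P_k-P^{(k)}\Vert_{TV}\le C\tau$. Together with (6.13), this proves the first statement.

*Step 3: the divergence.* The upper bound follows from (1.4) and Proposition 2.1. For the lower bound, let $u$ be the density of $P_{n,j}$, and put $U=U_{\theta_{n,j}}(\psi)$. The function $1/U$ is bounded by a constant depending only on $f$. Therefore
$$\mathrm{D_{KL}}(P_\Lambda\Vert P_{n,j})-D_1=\int\ln\frac Uu\ge\int\frac{U-u}{U}\ge-C\Vert u-U\Vert_1\ge-Cn\tau .\qquad∎$$

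### 6.6 Proof of Theorem 3.1

1. Applying (1.4) to both $P_\Lambda$ and $P^*$ gives
$$\mathrm{D_{KL}}(P_\Lambda\Vert P_{n,j})-\mathrm{D_{KL}}(P^*\Vert P_{n,j})=D_0-\mathrm{D_{KL}}(P^*\Vert P_0)\ge0 .$$
By Theorem 2.1, it remains to show that the right side tends to zero.

For $d<t$, the powers $Q_{\theta_j}^d$ span the homogeneous polynomials of degree $d$ in $(x,y)$, by the Vandermonde determinant. Hence $P^*$ and $P_\Lambda$ give the same integral to every polynomial $q$ of degree less than $t$. It follows that
$$\mathrm{D_{KL}}(P^*\Vert P_0)=\mathrm{D_{KL}}(P^*\Vert P_\Lambda)-\int\ln f\,dP^*\ge D_0-2\Vert\ln f-q\Vert_\infty .$$
The Weierstrass approximation theorem finishes the argument.

2. The function $\Phi(\theta,\alpha)=\Vert E_\alpha U_\theta(\psi)-1\Vert_1$ is continuous and periodic in both variables. If $\Phi(\theta,\cdot)$ vanished identically, the Cramér–Wold theorem would give $\hat P_\theta=P_\Lambda$, contradicting $D_1>0$. Therefore
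$$3\epsilon_0:=\min_\theta\max_\alpha\Phi(\theta,\alpha)>0 .$$
By uniform continuity, there is $t_0$ such that $\operatorname{err}(\hat P_\theta)>2\epsilon_0$ for all $\theta$ and all $t\ge t_0$. Take $c=\min(1/t_0,\ \epsilon_0/(\pi C))$, with $C$ from Theorem 2.1. If $1\le n\le ct$, then $t\ge t_0$ and $\Vert P_{n,j}-\hat P_{\theta_{n,j}}\Vert_{TV}\le\epsilon_0$. Hence $\operatorname{err}(P_{n,j})>\epsilon_0$.

3. Since $P_{n,k}\in\mathcal C_k$, the triangle inequality gives $\operatorname{err}(P_{n,t})\le\eta_n$. The second statement then gives $N(t,\epsilon)>ct$.

For the upper bound, the Cauchy–Schwarz inequality, Pinsker's inequality and (1.4) give
$$\sum_n\eta_n^2\le2t\sum_{n,j}\mathrm{D_{KL}}(P_{n,j}\Vert P_{n,j-1})\le2tD_0 .$$
Thus at most $2tD_0/\epsilon^2$ cycles have $\eta_n>\epsilon$. ∎

### 6.7 Proof of Theorem 3.2

Let $u^{(t)}=fW^{(t)}$ be the density of $P_{1,t/2+1}$. For $p>1$ and $R>0$ define
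$$\mathcal O_{p,R}=\big\{f\in\mathcal X:\ \Vert u^{(t)}\Vert_p>R\text{ for some even }t\big\}.$$
The map (1.5) is continuous on $\mathcal X$, so $\mathcal O_{p,R}$ is open. We show that it is dense.

Polynomial densities are dense in $\mathcal X$. Fix one of them, $f_0$, and let $0<\epsilon<\frac12\min_\Lambda f_0$. We will find a point of $\mathcal O_{p,R}$ within $\epsilon$ of $f_0$.

*Step 1: a small perturbation with a large phase jump.* The partial sums of the Fourier series of a square wave are uniformly bounded. Hence there is an absolute constant $c>0$ such that the polynomials
$$h_N(y)=c\sum_{q=0}^N\frac{(-1)^q}{2q+1}\cos\big((2q+1)\arccos y\big)$$
satisfy $|h_N|\le1$ on $[-1,1]$. They also satisfy $h_N(-y)=-h_N(y)$. On the circle $x=0$ we have $y=\cos\varphi_0$. Therefore, at the point $(0,0,1)$,
$$h_N=0,\qquad H_0h_N=c\sum_{q=0}^N\frac1{2q+1}\longrightarrow\infty .$$

For a measurable function $g(x)$ with $|g|\le1$, put $f_g=f_0+\epsilon g(x)h_N(y)$. This is a positive probability density. Since $H_0$ commutes with multiplication by functions of $x$, its phase is
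$$\psi_g=\arctan\frac{H_0f_0+\epsilon g\,H_0h_N}{f_0+\epsilon g\,h_N}.$$
Let $\psi_+$ and $\psi_-$ be the analytic phases for $g\equiv1$ and $g\equiv-1$. At $(0,0,1)$, the difference $\psi_+-\psi_-$ tends to $\pi$ as $N\to\infty$. Fix $N$ for which it exceeds $\pi/p$. By continuity, for all $s$ in an interval around zero,
$$J(s):=(\psi_+-\psi_-)\big(0,s,\sqrt{1-s^2}\big)>\pi/p .$$

*Step 2: the jump produces a singularity at time $\pi/2$.* Let $\psi_*$ be the phase for $g=\operatorname{sgn}x$. It equals $\psi_+$ for $x>0$ and $\psi_-$ for $x<0$.

The level circle $Q_{\pi/2}=y=s$ is parametrized by $-x+iz=\sqrt{1-s^2}\,e^{i\varphi}$. On this circle $\psi_*$ is piecewise smooth. It jumps upward by $J(s)$ at $\varphi=\pi/2$, and its only other jump is at $-\pi/2$.

The sawtooth $\sum_{m\ge1}m^{-1}\sin m\varphi$ jumps upward by $\pi$ at zero, and its conjugate function is $\ln|2\sin(\varphi/2)|$. Subtracting multiples of two translated sawtooths from $\psi_*$ leaves a Lipschitz function, whose conjugate is bounded. Hence, near $\varphi=\pi/2$,
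$$H_{\pi/2}\psi_*=\frac{J(s)}\pi\ln|\varphi-\pi/2|+O(1).$$
The function $\cos\psi_*$ is bounded away from zero. So $U_{\pi/2}(\psi_*)$ is comparable to $|\varphi-\pi/2|^{-J(s)/\pi}$ near this point. Since $pJ(s)/\pi>1$ on an interval of values of $s$,
$$\Vert U_{\pi/2}(\psi_*)\Vert_p=\infty .$$

*Step 3: approximation.* Choose polynomials $g_k$ with $|g_k|\le1$ on $[-1,1]$ and $g_k\to\operatorname{sgn}$ almost everywhere. Then $\psi_{g_k}\to\psi_*$ almost everywhere and in $L^2$. Hence $H_{\pi/2}\psi_{g_k}\to H_{\pi/2}\psi_*$ in $L^2$, and almost everywhere along a subsequence. By Fatou's lemma, $\Vert U_{\pi/2}(\psi_{g_k})\Vert_p>R$ for some $k$.

The polynomial $f_{g_k}$ satisfies Assumption 2.1. For this reference, Theorem 2.1 gives $u^{(t)}\to U_{\pi/2}(\psi_{g_k})$ in $L^1$. By Fatou's lemma along a subsequence, $\Vert u^{(t)}\Vert_p>R$ for some even $t$. Thus $f_{g_k}\in\mathcal O_{p,R}$ and $\Vert f_{g_k}-f_0\Vert_\infty\le\epsilon$, which proves density.

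*Step 4: conclusion.* The space $\mathcal X$ is open in a complete metric space. By Baire's theorem, the intersection of the sets $\mathcal O_{p,R}$, over rational $p>1$ and integers $R\ge1$, is a dense $G_\delta$ set. For $f$ in it, $\sup_t\Vert u^{(t)}\Vert_p=\infty$ for every $p>1$. Each $u^{(t)}$ is bounded, so the upper limit is infinite as well. Finally,
$$\int_\Lambda\big(W^{(t)}\big)^p\,dP_0\ge\Vert f\Vert_\infty^{1-p}\,\Vert u^{(t)}\Vert_p^p .\qquad∎$$

### 6.8 Proof of Proposition 4.2

Parametrize the circle by an angle $\alpha$, so that $Q_\theta=\cos(\alpha-\theta)$. The level sets are the pairs $\{\theta+\beta,\theta-\beta\}$. Put $\tau=\pi/t$ and $k=(n-1)t+j-1$, and let $u_k=dP_{n,j}/dP_\circ$. The constraint at time $k\tau$ says that $u_k(k\tau+\beta)+u_k(k\tau-\beta)=2$. Define the $2\pi$-periodic function
$$v_k(\beta)=\ln\frac{u_k(k\tau+\beta)}{u_k(k\tau-\beta)} .$$
With $\chi(v)=\ln(1+e^v)$, we have
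$$\ln u_k(k\tau+\beta)=\ln2+v_k(\beta)-\chi(v_k(\beta)),\qquad\ln u_k(k\tau-\beta)=\ln2-\chi(v_k(\beta)).$$
In particular $\Vert\ln u_k\Vert_\infty\le\Vert v_k\Vert_\infty$.

The next projection preserves the ratio of the values at $(k+1)\tau\pm\beta$. Hence
$$v_{k+1}(\beta)=\Psi\big(v_k(\beta+\tau),\,v_k(\beta-\tau)\big),\qquad\Psi(a,b)=a-\chi(a)+\chi(b).\tag{6.14}$$
The function $\Psi$ is increasing in both arguments, and $\Psi(a,a)=a$. Therefore $\Vert v_k\Vert_\infty\le M:=\Vert v_0\Vert_\infty$.

Let $\delta_k=\max_\beta[v_k(\beta+2\tau)-v_k(\beta)]$. By periodicity, $0\le\delta_k\le2M$. Put $c=\min_{[-3M,3M]}\chi''>0$. Writing $v=v_k(\beta)$, monotonicity gives
$$\begin{aligned}v_{k+1}(\beta+\tau)-v_{k+1}(\beta-\tau)&\le\Psi(v+\delta_k,v)-\Psi(v,v-\delta_k)\\&=\delta_k-\big[\chi(v+\delta_k)-2\chi(v)+\chi(v-\delta_k)\big]\\&\le\delta_k-c\,\delta_k^2 .\end{aligned}$$
Thus $0\le\delta_{k+1}\le\delta_k-c\delta_k^2$, which implies $\delta_k\le1/(ck)$ for $k\ge1$. On each cyclic grid $\{\beta+2q\tau:0\le q<t\}$, the oscillation of $v_k$ is therefore at most $t/(ck)$.

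Let $m_k(\beta)$ be the average of $v_k$ over this grid. The terms containing $\chi$ in (6.14) cancel in the average, so $m_{k+1}(\beta)=m_k(\beta+\tau)$. The function $v_0(\beta)=\ln f(\beta)-\ln f(-\beta)$ is Lipschitz and has integral zero. Its grid averages are therefore $O(1/t)$, and so $|m_k|\le C/t$ for all $k$. Consequently, for $n\ge2$,
$$\Vert v_k\Vert_\infty\le\frac{t}{ck}+\frac Ct\le\frac1{c(n-1)}+\frac Ct .$$
For $n=1$, the bound $\Vert v_k\Vert_\infty\le M$ suffices. ∎
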